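# Optimal Weights Halve the Squared Error of a Lattice Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel cubature lowers the worst-case error of a rank-1 lattice rule by optimizing its weights. We determine the size of this gain in the weighted Sobolev space of dominating mixed smoothness one. In every dimension $s$, and for almost all generating vectors with a prime number of points, the squared worst-case error is asymptotically one half of the mean squared worst-case error of the randomly shifted rule with equal weights. This holds for all coordinate weights and uniformly over all shifts. We also prove a non-asymptotic lower bound for every lattice and every shift. It replaces the known limit of order $2^{s/2}$ on the gain by a constant that is independent of $s$, both for summable product weights and for the coordinate weights of an elliptic PDE with a random coefficient.

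## 1 Introduction

Integrals over high-dimensional cubes are commonly approximated by cubature rules

$$
If=\int_{[0,1]^s}f(x)\,\mathrm dx\approx Q_T^{w}f=\sum_{i=0}^{n-1}w_if(t_i).
$$

A shifted rank-1 lattice rule $Q_T$ has nodes $t_i=\{iz/n+\Delta\}$ and weights $w_i=1/n$. In the weighted Sobolev space $\mathcal H=\mathcal H^1_{s,\gamma}$, its usual quality measure is $e_{\rm sh}$, the root mean square of the worst-case error over a uniform random shift $\Delta$ [4].

Kaarnioja, Klebanov, Schillings and Suzuki [9] keep the nodes and choose the weights that minimize the worst-case error. We write $e^*(T)$ for the error of this *kernel cubature* rule. In their experiments, which reach dimension $100$, the error for a fixed smooth integrand improves considerably, while the worst-case error in $\mathcal H$ changes little. This leads to our question: *how much worst-case error can optimal weights remove from a lattice rule?*

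The answer is known for periodic functions. There the optimal weights on a lattice are all equal, and the squared error $e_{\rm per}^2$ of $Q_T$ merely becomes $e_{\rm per}^2/(1+e_{\rm per}^2)$; see [8, 13], and [11] for incomplete lattices. Restricting to the periodic functions in $\mathcal H$ therefore gives

$$
e^*(T)^2\ge \frac{e_{\rm per}^2}{1+e_{\rm per}^2}\ge\frac{e_{\rm sh}^2}{e_{\rm sh}^2+2^s}.\tag{1}
$$

To our knowledge, no better comparison is available. It leaves room for a gain that is exponential in $s$.

The closest earlier work is that of Nuyens and Cools [14]. They split the squared error in $\mathcal H$ into a periodic, a multilinear and a mixed part, and study rules that remove the multilinear part through weights at the vertices of the cube. Our question concerns the mixed part. Optimizing the shift while keeping equal weights is studied in [10, 15], and the ratio of the resulting error to $e_{\rm sh}$ is computed numerically in [10]. For unshifted rules with equal weights, see [6, 18].

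The answer comes from a symmetry. The quantity $e_{\rm sh}^2$ is a sum over all ways of writing a dual lattice vector as $k+l$, where $k$ and $l$ have disjoint supports. The term $(k,l)$ is the error caused by a function that has frequency $k$ in some variables and is linear in those belonging to $l$. We show that, for typical lattices, reweighting removes this term if $k$ is much smaller than $l$, and cannot reduce it if $k$ is much larger. Exchanging $k$ and $l$ interchanges the two cases.

**Contributions.**

1. For every lattice and every shift, we replace $2^s$ in (1) by $2C_\gamma^2$ (Theorem 1). The explicit constant $C_\gamma$ is bounded independently of $s$ under standard summability conditions, and tends to $1$ as the interactions between variables become weak.

2. For every $s$ and $\gamma$, we prove that
$$
\sup_{\Delta}\left|\frac{e^*(T)}{e_{\rm sh}}-\frac1{\sqrt2}\right|\to0\qquad(n\to\infty)
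$$
along a class of lattice sequences that we call generic (Theorem 2). The class includes the Fibonacci lattices and, for prime $n$, all but a vanishing proportion of generating vectors (Proposition 1).

3. For the same lattices, no shift brings the squared error of the equal-weight rule below $(1-2^{-s}-o(1))e_{\rm sh}^2$. For $s\ge2$, the reweighted unshifted lattice thus eventually beats every shifted equal-weight rule with the same generating vector. In contrast, $o(n)$ additional nodes reduce the squared error of kernel cubature to at most $(2^{-s}+o(1))e_{\rm sh}^2$.

**Outline.** Section 2 fixes the setting. Section 3 contains the results and their proofs. Two examples follow in Section 4, and open questions in Section 5.

## 2 Preliminaries and Notation

The letters $u,v,y$ denote subsets of $\{1,\dots,s\}$, and empty products equal $1$. For $k\in\mathbb Z^s$ let $\operatorname{supp}k=\{j:k_j\ne0\}$, $\chi_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$, and

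$$
r(k)=\prod_{j}\max(1,|k_j|),\qquad b_k=\prod_{j\in\operatorname{supp}k}\frac{\mathrm i}{2\pi k_j},\qquad \mu_k=|b_k|^2 .
$$

### 2.1 The Sobolev Space and an Orthogonal Basis

Let $\gamma=(\gamma_u)$ be positive coordinate weights with $\gamma_\emptyset=1$. The norm of $\mathcal H$ is given by

$$
\|f\|^2=\sum_u\gamma_u^{-1}|f|_u^2,\qquad |f|_u=\Big\|\int\partial_uf\,\mathrm dx_{-u}\Big\|_{L^2},
$$

where $\partial_u=\prod_{j\in u}\partial/\partial x_j$ and the integral is over the variables outside $u$. We allow complex-valued functions, which does not change worst-case errors.

Put $B(x)=x-\frac12$ and $B_v(x)=\prod_{j\in v}B(x_j)$. The Fourier series of $B_v$ is $\sum_{\operatorname{supp}l=v}b_l\chi_l$. In one variable, the derivatives of $B$ and of the $\chi_a$ with $a\neq0$ form an orthogonal basis of $L^2$. Taking tensor products, we obtain the orthogonal basis

$$
\varphi_{v,k}=B_v\chi_k\quad(v\cap\operatorname{supp}k=\emptyset),\qquad \lambda_{v,k}:=\|\varphi_{v,k}\|^{-2}=\gamma_{v\cup\operatorname{supp}k}\,\mu_k,
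$$

of $\mathcal H$. All basis functions except $\varphi_{\emptyset,0}=1$ have integral zero.

### 2.2 Kernel Cubature

The worst-case error of a rule $Q$ is $e(Q)=\sup_{\|f\|\le1}|If-Qf|$, and $e^*(T)=\min_we(Q_T^w)$. This minimum is the distance from the representer of $I$ to the span of the representers of the point evaluations [9]. The orthogonal complement of that span consists of the functions vanishing on $T$. Hence

$$
e^*(T)=\sup\{|If|:\ \|f\|\le1,\ f|_T=0\}.\tag{2}
$$

For equal weights, Parseval's identity gives

$$
e(Q_T)^2=\sum_{(v,k)\ne(\emptyset,0)}\lambda_{v,k}|Q_T\varphi_{v,k}|^2.\tag{3}
$$

### 2.3 Lattice Points and the Shift-Averaged Error

Let $T=(\{iz/n+\Delta\})_{i=0}^{n-1}$ with $z\in\mathbb Z^s$ and $\Delta\in[0,1)^s$, where braces denote fractional parts. The dual lattice is $\Lambda=\{m\in\mathbb Z^s:m\cdot z\equiv0 \bmod n\}$. If $m\in\Lambda$, then $\chi_m$ has the constant value $\chi_m(\Delta)$ on $T$. Otherwise $Q_T\chi_m=0$.

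By a *pair* we mean an ordered pair $(k,l)$ of integer vectors with disjoint supports and $k+l\in\Lambda\setminus\{0\}$. Its *mass* is

$$
\omega(k,l)=\gamma_{\operatorname{supp}(k+l)}\,\mu_k\mu_l=\omega(l,k).
$$

The total mass of a set $\mathcal A$ of pairs is written $\omega(\mathcal A)$. We call $\mathcal A$ *simple* if for each $(v,k)$ it contains at most one pair $(k,l)$ with $\operatorname{supp}l=v$.

As a function of $\Delta$, the value $Q_T\varphi_{v,k}$ has the Fourier series $\sum b_l\chi_{k+l}(\Delta)$, summed over all $l$ with support $v$ and $k+l\in\Lambda$. Integrating (3) over $\Delta$ gives the standard formula for $e_{\rm sh}$ in the form

$$
e_{\rm sh}^2=\sum_{\text{pairs }(k,l)}\omega(k,l)=\sum_{m\in\Lambda\setminus\{0\}}2^{|\operatorname{supp}m|}\gamma_{\operatorname{supp}m}\,\mu_m.\tag{4}
$$

The pairs with $l=0$ have total mass $e_{\rm per}^2$.

## 3 Theoretical Considerations

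Both of our lower bounds use the following construction. Differences of two exponentials that agree on a lattice are known from lower bounds for periodic approximation [3]. We multiply such differences by $B_v$, so that their integrals are nonzero, and superpose them.

**Lemma 1.** *Let $\mathcal A$ be a nonempty simple set of pairs $(k,l)$ in which only finitely many $l$ occur. Put $J=\omega(\mathcal A)$ and*

$$
G=\sum_{(k,l)\in\mathcal A}\gamma_{\operatorname{supp}(k+l)}\,\mu_k\,b_l\,B_{\operatorname{supp}l}\,\chi_l .
$$

*Then $IG=J$ and, for every shift,*

$$
\frac1{e^*(T)^2}\le1+\Big(\frac{\sqrt J+\|G-J\|}{J}\Big)^2 .
$$

*Proof.* The identity $I(B_{\operatorname{supp}l}\chi_l)=\overline{b_l}$ gives $IG=J$. Let

$$
F=\sum_{(k,l)\in\mathcal A}\gamma_{\operatorname{supp}(k+l)}\,\mu_k\,b_l\,\chi_{k+l}(\Delta)\,\varphi_{\operatorname{supp}l,-k}.
$$

The basis functions in this sum are nonconstant, and they are distinct because $\mathcal A$ is simple. Thus the series converges in $\mathcal H$, with $\|F\|^2=J$ and $IF=0$.

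On $T$ we have $\chi_l=\chi_{k+l}(\Delta)\chi_{-k}$, so $f=G-F$ vanishes there. Moreover, $If=J$ and

$$
\|f\|^2=J^2+\|f-J\|^2\le J^2+\big(\sqrt J+\|G-J\|\big)^2.
$$

Now apply (2). ∎

### 3.1 A Dimension-Independent Limit on the Gain

We measure the interactions between variables by

$$
\delta=\max_{u\ne\emptyset}\Big(\frac23\Big)^{|u|}\frac1{\gamma_u}\sum_{y\supsetneq u}\gamma_y,
$$

and set $\kappa=\delta(1+\delta)$ and $C_\gamma=(1+\kappa)(1+\sqrt\kappa)$.

**Theorem 1.** *For all $s,n\ge1$, all $z\in\mathbb Z^s$, all shifts $\Delta$ and all positive coordinate weights,*

$$
e^*(T)^2\ge\frac{e_{\rm sh}^2}{e_{\rm sh}^2+2C_\gamma^2}.
$$

*Proof.* Put $\beta=3/2$. By the definition of $\delta$,

$$
\sum_{y\supsetneq u}\gamma_y\le\delta\beta^{|u|}\gamma_u,\qquad \sum_{y\supseteq u}\gamma_y\le(1+\delta)\beta^{|u|}\gamma_u\qquad(u\ne\emptyset).\tag{5}
$$

*Step 1: selection of pairs.* For a residue $t$ modulo $n$, let

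$$
\sigma_u(t)=\sum_{\operatorname{supp}k=u,\ k\cdot z\equiv t}\mu_k .
$$

Then $\sigma_u(-t)=\sigma_u(t)\le12^{-|u|}$. Also $\sigma_\emptyset(0)=1$, and $\sigma_\emptyset(t)=0$ for $t\ne0$.

For each $t$, fix a strict total order $\prec_t$ on the subsets such that $u\prec_tv$ implies $\sigma_u(t)\le\sigma_v(t)$. Define

$$
\Theta_v(t)=\sum_{u\cap v=\emptyset,\ u\prec_tv}\gamma_{u\cup v}\,\sigma_u(t),\qquad M_v=\sum_t\Theta_v(t)\sigma_v(t),\qquad M=\sum_vM_v .
$$

By (4), $e_{\rm sh}^2$ is the sum of $\gamma_{u\cup v}\sigma_u(t)\sigma_v(t)$ over all $t$ and all ordered choices of distinct disjoint sets $u,v$. Therefore $M=e_{\rm sh}^2/2$.

If $\sigma_v(t)>0$, choose a vector $l(v,t)$ that gives the largest term $\mu^*_v(t)$ of the sum $\sigma_v(t)$. Otherwise put $\mu_v^*(t)=0$. Let $\mathcal A$ consist of all pairs $(k,l(v,t))$ with

$$
k\cdot z\equiv-t,\qquad \operatorname{supp}k\cap v=\emptyset,\qquad \operatorname{supp}k\prec_tv .
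$$

This set is simple because $k$ determines $t$. Its mass is $J=\sum_{v,t}\Theta_v(t)\mu_v^*(t)\le M$.

The empty set is the largest element for $\prec_0$. Hence the terms with $v=\emptyset$ contribute the same amount,

$$
\sum_{u\ne\emptyset}\gamma_u\sigma_u(0)=e_{\rm per}^2>0,
$$

to $J$ and to $M$. For the same reason, and because $\sigma_\emptyset(t)=0$ for $t\ne0$, the set $u=\emptyset$ never contributes to $\Theta_v(t)$. By (5),

$$
\Theta_v(t)\le\delta\beta^{|v|}\gamma_v\,\sigma_v(t)\qquad(v\ne\emptyset).\tag{6}
$$

*Step 2: the mass of $\mathcal A$.* We have

$$
\sigma_v(t)\big(\sigma_v(t)-\mu_v^*(t)\big)\le\sum_{l\ne l'}\mu_l\mu_{l'},
$$

where $l,l'$ run through the vectors in the sum $\sigma_v(t)$. Each difference $l-l'$ is a nonzero dual vector with support contained in $v$.

For $c\in\mathbb Z$, the univariate sum $\sum_{a\ne0,c}\mu_a\mu_{a-c}$ is the $c$-th Fourier coefficient of

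$$
(B_2/2)^2=B_4/4+B_2/12+1/720,
$$

where $B_2,B_4$ are Bernoulli polynomials. It equals $1/720$ for $c=0$, and $\mu_c/6-6\mu_c^2\le\mu_c/6$ otherwise. Sorting by the support $u$ of $l-l'$ yields

$$
\sum_t\sigma_v(t)\big(\sigma_v(t)-\mu_v^*(t)\big)\le\sum_{\emptyset\ne u\subseteq v}6^{-|u|}\,720^{-|v\setminus u|}\sigma_u(0).
$$

Using (6), then (5), and $\beta^2<6$, we obtain

$$
M-J\le\delta\sum_{u\ne\emptyset}\Big(\frac\beta6\Big)^{|u|}\sigma_u(0)\sum_{v\supseteq u}\Big(\frac\beta{720}\Big)^{|v\setminus u|}\gamma_v\le\kappa\,e_{\rm per}^2\le\kappa J .
$$

Thus $J\ge M/(1+\kappa)$.

*Step 3: the norm of $G$.* The function in Lemma 1 is

$$
G=\sum_vB_vZ_v,\qquad Z_v=\sum_{t:\ \sigma_v(t)>0}\Theta_v(t)\,b_{l(v,t)}\,\chi_{l(v,t)} .
$$

Since $\partial_v(b_l\chi_l)=(-1)^{|v|}\chi_l$ when $\operatorname{supp}l=v$, inequality (6) gives

$$
D_v:=\|\partial_vZ_v\|_{L^2}^2\le\sum_t\Theta_v(t)^2\le\delta\beta^{|v|}\gamma_vM_v\qquad(v\neq\emptyset).
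$$

Let $Z$ be a univariate trigonometric polynomial with mean zero. The Cauchy–Schwarz inequality for its coefficients gives $|Z(0)|^2\le\frac1{12}\|Z'\|_{L^2}^2$ and $|\int BZ|^2\le\frac1{720}\|Z'\|_{L^2}^2$. Integration by parts gives

$$
\|(BZ)'\|_{L^2}^2=|Z(0)|^2+\int_0^1B^2|Z'|^2\le\tfrac13\|Z'\|_{L^2}^2 .
$$

Norms of operators between Hilbert spaces multiply under tensor products. Hence $|B_vZ_v|_u^2\le3^{-|u|}720^{-|v\setminus u|}D_v$ for $u\subseteq v$, while $|B_vZ_v|_u=0$ for all other $u$. By the Cauchy–Schwarz inequality and (5),

$$
\begin{aligned}
\|G-J\|^2&\le\sum_{u\ne\emptyset}\frac{3^{-|u|}}{\gamma_u}\Big(\sum_{v\supseteq u}\gamma_v\Big)\sum_{v\supseteq u}720^{-|v\setminus u|}\frac{D_v}{\gamma_v}\\
&\le\kappa\sum_{v\neq\emptyset}\Big[\beta\Big(\frac\beta3+\frac1{720}\Big)\Big]^{|v|}M_v\le\kappa M .
\end{aligned}
$$

Together with $M/(1+\kappa)\le J\le M$, Lemma 1 now gives $e^*(T)^{-2}\le1+C_\gamma^2/M$. This is the assertion. ∎

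*Remark 1.* For product weights $\gamma_u=\prod_{j\in u}\tilde\gamma_j$ we have $\delta\le\prod_j(1+\tilde\gamma_j)-1$. Thus $C_\gamma$ is bounded in $s$ whenever $\sum_j\tilde\gamma_j<\infty$.

Some dependence on $\gamma$ is necessary. For $\gamma\equiv1$ and a single node at the centre of the cube, $e^*(T)^{-2}=1+((13/12)^s-1)^{-1}$, whereas $e_{\rm sh}^2=(7/6)^s-1$. On the other hand, Theorem 2 will show that $2C_\gamma^2$ cannot be replaced by a number below $2$ for any $s$ and $\gamma$.

### 3.2 Error Halving in Every Dimension

From now on, $s$ and $\gamma$ are fixed and $n$ is large. Put

$$
L=\log n,\qquad Y=\exp(L^{1/4}).
$$

Then $Y$ grows faster than every power of $L$ and more slowly than every positive power of $n$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le CL^Cb$, with $C$ depending only on $s$ and $\gamma$. All estimates are uniform in $\Delta$. Note that $\mu_k\asymp r(k)^{-2}$, and that $e_{\rm sh}\gtrsim1/n$ because $(n,0,\dots,0)\in\Lambda$.

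A vector $m\in\Lambda\setminus\{0\}$ is *short* if $r(m)\le nY$, and a pair $(k,l)$ is short if $k+l$ is. A vector $m\in\mathbb Z^s$ is *exceptional* if, for some nonempty proper subset $u$, the subvector $m_u=(m_j)_{j\in u}$ satisfies

$$
r(m_u)\le Y^3\qquad\text{or}\qquad\sqrt n\,Y^{-2}\le r(m_u)\le\sqrt n\,Y^2 .
$$

**Definition 1.** A sequence of lattices $(n,z)$ with $n\to\infty$ is *generic* if the following conditions hold, the first two for all large $n$.

- **(G1)** All $z_j$ are coprime to $n$, and $r(m)\ge nL^{-s}$ for all $m\in\Lambda\setminus\{0\}$.
- **(G2)** The set of short pairs $(k,l)$ with $r(k)>Y^3$ is simple.
- **(G3)** The sum of $r(m)^{-2}$ over the short exceptional vectors is $o(e_{\rm sh}^2)$.

The first lemma shows that the high-frequency part of (3) hardly depends on the shift. Its part (b) is of a classical type [12, Chapter 5]. The discrete Fourier expansion of $B$ is used in the same setting in [14].

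**Lemma 2.** *Assume* (G1) *and* (G2).

(a) *The number of short pairs is $\lessapprox Y$. The remaining pairs have mass $o(n^{-2})$.*

(b) *We have $e(Q_T)\lessapprox1/n$.*

(c) *For $X\ge Y^3$, let $W(X)$ be the mass of the short pairs with $r(k)>X$. Then*

$$
\Big(\sum_{(v,k):\ r(k)>X}\lambda_{v,k}|Q_T\varphi_{v,k}|^2\Big)^{1/2}=W(X)^{1/2}+o(1/n).
$$

*Proof.* Let $\rho=nL^{-s}$, and let $\Lambda'$ be a coset of $\Lambda$. By (G1), an axis-parallel box with fewer than $\rho$ integer points contains at most one point of $\Lambda'$. For $a\in\mathbb N_0^s$, write $|a|=\sum_ja_j$ and consider the dyadic block

$$
\{h\in\mathbb Z^s:\ 2^{a_j}\le\max(1,|h_j|)<2^{a_j+1}\text{ for all }j\}.
$$

Repeatedly halving an enclosing box shows that the block contains $O(1+2^{|a|}/\rho)$ points of $\Lambda'$. On the block, $r(h)\asymp2^{|a|}$. Summing over $O(L^s)$ blocks gives, for every $R>0$,

$$
\sum_{\substack{h\in\Lambda',\ |h|_\infty\le n^3\\ r(h)\ge R}}\frac1{r(h)}\lessapprox\frac1R+\frac1n,\qquad\text{and in particular}\qquad\sum_{\substack{m\in\Lambda\setminus\{0\}\\ |m|_\infty\le n^3}}\frac1{r(m)}\lessapprox\frac1n .\tag{7}
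$$

The second bound shows that there are $\lessapprox Y$ short vectors. It also shows that the other nonzero dual vectors with $|m|_\infty\le n^3$ satisfy $\sum r(m)^{-2}\lessapprox1/(n^2Y)$. Summed over all integer vectors with $|m|_\infty>n^3$, the terms $r(m)^{-2}$ give $O(n^{-3})$. Each dual vector belongs to at most $2^s$ pairs, so (a) follows.

Since $|Q_T\varphi_{v,k}|\le1$, the same tail bound lets us discard the terms with $|k|_\infty>n^3$ in (b) and (c).

The $j$-th coordinates of the nodes form a grid $\{\xi+i/n:0\le i<n\}$ with $0\le\xi<1/n$. Let $R_n=\mathbb Z\cap(-n/2,n/2]$. On this grid $B=\sum_{a\in R_n}\tilde b_a\chi_a$, where

$$
\tilde b_0=\xi-\frac1{2n}=O\Big(\frac1n\Big),\qquad\tilde b_a=\frac{\exp(-2\pi\mathrm ia\xi)}{n(\exp(-2\pi\mathrm ia/n)-1)}=\frac{\mathrm i}{2\pi a}+O\Big(\frac1n\Big)\quad(a\ne0).
$$

Insert these expansions for $j\in v$ into $Q_T(B_v\chi_k)$. Only the frequencies $l$ with $k+l\in\Lambda$ survive. Replacing the product of their coefficients by $b_l$ if $\operatorname{supp}l=v$, and by $0$ otherwise, causes an error

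$$
\lesssim n^{-1}\sum_{j\in v}r(l_{v\setminus\{j\}})^{-1}.
$$

Since $z_j$ is invertible modulo $n$, the component $l_j\in R_n$ is determined by the others. Summing the errors therefore gives

$$
Q_T\varphi_{v,k}=\sum_{\substack{l\in R_n^s,\ \operatorname{supp}l=v\\ k+l\in\Lambda}}b_l\chi_{k+l}(\Delta)+O(L^{s-1}/n).\tag{8}
$$

We have $\lambda_{v,k}^{1/2}|b_l|\lesssim1/r(k+l)$ and $\sum_{v,k}\lambda_{v,k}\lesssim1$. Part (b) follows from (3), (8) and (7) by bounding the $\ell^2$ norm of the main terms by their $\ell^1$ norm.

For (c), let $r(k)>Y^3$. Every short pair $(k,l)$ has $r(l)\le n/Y^2$, so $l\in R_n^s$. By (G2), at most one short pair occurs in the sum (8). The short pairs alone therefore give the weighted $\ell^2$ norm $W(X)^{1/2}$.

Let $x_{v,k}$ be the sum of $1/r(k+l)$ over the other $l$ in (8). These lie in the coset $\Lambda-k$ and satisfy $r(l)>nY/r(k)$. By (7),

$$
x_{v,k}\lessapprox\frac1{r(k)}\Big(\frac{r(k)}{nY}+\frac1n\Big)\lesssim\frac1{nY},\qquad\sum_{v,k}x_{v,k}\lessapprox\frac1n .
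$$

Thus $\sum x_{v,k}^2\lessapprox1/(n^2Y)$. The remainders in (8) obey the same bound, since $\sum_{r(k)>Y^3}r(k)^{-2}\le Y^{-1}\sum_kr(k)^{-5/3}$. The triangle inequality in $\ell^2$ proves (c). ∎

The low frequencies are controlled by an interpolation inequality. Let $\Pi_X$ be the orthogonal projection in $\mathcal H$ onto the span of the $\varphi_{v,k}$ with $r(k)\le X$.

**Lemma 3.** *For $f\in\mathcal H$ and $X\ge1$, we have $\|\Pi_Xf\|^4\lesssim X\|f\|_{L^2}\|f\|^3$.*

*Proof.* Write $f=\sum c_{v,k}\varphi_{v,k}$. Let $f_h$, $h\in\mathbb N_0^s$, be the coefficients of $f$ with respect to the $L^2$-normalized products $\prod_j\cos(\pi h_jx_j)$. These products also form an orthogonal basis of $\mathcal H$, as differentiation shows (cf. [5]). Thus $\|f\|^2\asymp\sum_hr(h)^2|f_h|^2$. We claim that

$$
\sum_{v,k}r(k)^{3/2}|c_{v,k}|^2\lesssim\sum_hr(h)^{3/2}|f_h|^2.\tag{9}
$$

The change of coefficients and both weights have tensor product form, so it suffices to treat $s=1$. The constant terms agree. With $g=f'$, what remains is

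$$
\sum_{k\in\mathbb Z}r(k)^{-1/2}|\hat g(k)|^2\lesssim\sum_{h\ge1}h^{-1/2}|g_h|^2,
$$

where $\hat g(k)$ are the Fourier coefficients of $g$, and $g_h$ are its coefficients in the basis $\sqrt2\sin(\pi hx)$.

For $a\in\{1,2,4,\dots\}$, let $P_a$ and $P_a'$ be the $L^2$ projections onto the Fourier modes with $a\le r(k)<2a$ and the sine modes with $a\le h<2a$. If $a'\ge8a$, the $O(aa')$ matrix entries of $P_aP'_{a'}$ are $O(1/a')$. The Hilbert–Schmidt bound and the trivial bound give $\|P_aP_{a'}'\|\lesssim\min(1,\sqrt{a/a'})$ for all $a,a'$. Consequently,

$$
a^{-1/4}\|P_ag\|_{L^2}\lesssim\sum_{a'}\min(a/a',a'/a)^{1/4}\,(a')^{-1/4}\|P'_{a'}g\|_{L^2}.
$$

Young's convolution inequality proves (9). Finally, by (9) and Hölder's inequality,

$$
\|\Pi_Xf\|^2\lesssim X^{1/2}\sum_hr(h)^{3/2}|f_h|^2\lesssim X^{1/2}\|f\|_{L^2}^{1/2}\|f\|^{3/2}.\qquad∎
$$

**Theorem 2.** *Along every generic sequence of lattices, the following hold uniformly in the shift.*

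(i) $e^*(T)^2=(\tfrac12+o(1))\,e_{\rm sh}^2$.

(ii) $e(Q_T)^2\ge(1-2^{-s}-o(1))\,e_{\rm sh}^2$.

(iii) *There are sets $S$ of $o(n)$ points, independent of $z$ and $\Delta$, with $e^*(T\cup S)^2\le(2^{-s}+o(1))\,e_{\rm sh}^2$.*

*Proof.* *Dividing the mass.* Split the short pairs into three sets:

$$
\mathcal S_-=\{r(k)\le\sqrt n\,Y^{-2}\},\qquad\mathcal S_+=\{r(k)>\sqrt n\,Y^2\},\qquad\mathcal S_0=\text{the rest}.
$$

A pair in $\mathcal S_0$ has $k\ne0$ and, by (G1), also $l\ne0$. Hence $k+l$ is exceptional, and (G3) gives $\omega(\mathcal S_0)=o(e_{\rm sh}^2)$.

Every short pair satisfies $nL^{-s}\le r(k)r(l)\le nY$. Therefore $(k,l)$ and $(l,k)$ cannot both lie in $\mathcal S_+$, nor both in $\mathcal S_-$. They have equal mass, so $|\omega(\mathcal S_+)-\omega(\mathcal S_-)|\le\omega(\mathcal S_0)$. By (4) and Lemma 2(a),

$$
\omega(\mathcal S_\pm)=(\tfrac12+o(1))\,e_{\rm sh}^2.\tag{10}
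$$

*Lower bound in* (i). By (G2), Lemma 1 applies to $\mathcal A=\mathcal S_+$. Since $\|b_lB_{\operatorname{supp}l}\chi_l\|\lesssim1$, Lemma 2(a) gives

$$
\|G-J\|\le\|G\|\lesssim\sum_{(k,l)\in\mathcal S_+}\mu_k\lessapprox\frac{Y}{nY^4}.
$$

Thus $\|G-J\|=o(e_{\rm sh})$. Lemma 1 and (10) yield $e^*(T)^{-2}\le1+(2+o(1))e_{\rm sh}^{-2}$. The term $1$ is negligible, because $e_{\rm sh}\to0$ by Lemma 2(b).

*Upper bound in* (i). Let $f$ vanish on $T$, with $\|f\|\le1$. Then $If=(I-Q_T)f$. Splitting $f$ into $\Pi_Xf$ and $f-\Pi_Xf$ and using Lemma 2(c), we obtain

$$
|If|\le e(Q_T)\,\|\Pi_Xf\|+W(X)^{1/2}+o(1/n)\qquad(X\ge Y^3).\tag{11}
$$

To bound the first term, we apply $Q_T$ to $|f|^2$, a device from sampling discretization [17]. The space $\mathcal H$ is an algebra, that is, $\|fg\|\lesssim\|f\|\|g\|$. This follows from the Leibniz rule and the embedding $H^1(0,1)\subset L^\infty(0,1)$, applied in each variable in which a factor is not differentiated. Hence

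$$
\|f\|_{L^2}^2=(I-Q_T)|f|^2\lesssim e(Q_T)\lessapprox1/n .
$$

Take $X=\sqrt n\,Y^{-2}$. Lemma 3 gives $\|\Pi_Xf\|\lessapprox Y^{-1/2}$, so the first term in (11) is $o(1/n)$. Moreover, $W(X)=\omega(\mathcal S_0)+\omega(\mathcal S_+)$. Now (2) and (10) complete the proof of (i).

*Proof of* (ii). A short vector that is not exceptional has $|m_j|>Y^3$ for all $j$. It belongs to $2^s$ pairs of equal mass, and all except $(0,m)$ satisfy $r(k)>Y^3$. By (G3) and Lemma 2(a), $W(Y^3)=(1-2^{-s}+o(1))e_{\rm sh}^2$. Apply (3) and Lemma 2(c).

*Proof of* (iii). We use a sparse grid [16]. Let $U_a$ be piecewise linear interpolation at the points $i2^{-a}$, $0\le i\le2^a$, and let $U_{-1}=0$. The operator $U_a-U_{a-1}:H^1(0,1)\to L^2(0,1)$ has norm $O(2^{-a})$.

Choose $p$ with $2^p\asymp n/\sqrt Y$. Let $S$ be the union of the product grids with levels $a\in\mathbb N_0^s$, $|a|\le p$. Then $|S|\lessapprox n/\sqrt Y$, so $|S|=o(n)$. If $f$ vanishes on $T\cup S$ and $\|f\|\le1$, then

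$$
\|f\|_{L^2}=\Big\|\sum_{|a|>p}\bigotimes_j(U_{a_j}-U_{a_j-1})f\Big\|_{L^2}\lessapprox\frac{\sqrt Y}n .
$$

Take $X=n/Y$. Lemma 3 gives $\|\Pi_Xf\|\lessapprox Y^{-1/8}$, so the first term in (11) is again $o(1/n)$.

Let $m$ be short and not exceptional. By (G1), its pair $(m,0)$ has $r(k)>X$. Every other pair of $m$ has $r(l)>Y^3$, and hence $r(k)<n/Y^2$. Thus $W(X)=(2^{-s}+o(1))e_{\rm sh}^2$, and (2) applied to $T\cup S$ proves (iii). ∎

### 3.3 Almost All Lattices Are Generic

**Proposition 1.**

(a) *For every $s$, there are sets $\mathcal Z_n\subseteq\{1,\dots,n-1\}^s$, indexed by the primes $n$, such that $|\mathcal Z_n|/(n-1)^s\to1$ and every sequence with $z\in\mathcal Z_n$ is generic.*

(b) *For $s=2$, every sequence with $\gcd(z_j,n)=1$ and $\min_{m\in\Lambda\setminus\{0\}}r(m)\ge cn$, for a fixed $c>0$, is generic.*

*Proof.* For $s=1$ we have $\Lambda=n\mathbb Z$ and no exceptional vectors, so all three conditions hold. Let $s\ge2$.

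Among the dyadic blocks with a given value $|a|\lesssim L$, at most $O(A)$ contain exceptional vectors, where

$$
A=L^{s-2}\log Y=L^{s-7/4}.
$$

Indeed, for some nonempty proper subset $u$, the partial sum $|a_u|$ must take one of $O(\log Y)$ values. Thus, for $1\le R\le nY$, there are $O(RL^{s-1})$ integer vectors with $r(m)\le R$, and $O(RA)$ of them are exceptional.

We also need the classical bound

$$
e_{\rm sh}^2\gtrsim L/n^2\qquad(s=2).\tag{12}
$$

To prove it, let $a$ run through the powers of two in $[1,n]$. By Minkowski's theorem, each rectangle $[-a,a]\times[-n/a,n/a]$ contains a nonzero dual vector. A given $m$ lies in none of these rectangles if $r(m)>n$. Otherwise it lies in at most $1+\log_2(n/r(m))\le(n/r(m))^2$ of them. Summing over $m$ gives (12).

*Proof of* (b). Condition (G1) is clear. In (G2), $l$ has at most one nonzero component. Given $k$ and the support of $l$, this component is determined modulo $n$, and its modulus is below $n/2$. Hence it is unique.

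A dyadic block meets $\Lambda\setminus\{0\}$ only if $2^{|a|}\ge cn/4$, and then it contains $O_c(2^{|a|}/n)$ dual vectors. The sum in (G3) is therefore $O_c(A/n^2)$. By (12), this is $o(e_{\rm sh}^2)$.

*Proof of* (a). We may draw $z$ uniformly from $\mathbb Z_n^s$, since a zero component occurs with probability at most $s/n$. A vector that is nonzero modulo $n$ lies in $\Lambda$ with probability $1/n$. Two vectors that are linearly independent modulo $n$ both lie in $\Lambda$ with probability $1/n^2$. In particular, (G1) fails with probability $O(1/L)$.

Suppose that (G1) holds and (G2) fails. Then there are short pairs $(k,l)\ne(k,l')$ with $r(k)>Y^3$ and $\operatorname{supp}l=\operatorname{supp}l'$. Both $r(l)$ and $r(l')$ are at most $nY/r(k)<n/2$, so $l-l'\not\equiv0\bmod n$.

Also $k\not\equiv0\bmod n$. Otherwise $r(k)\ge n$, and $l,l'$ would be dual vectors with $r(l),r(l')\le Y$, hence both zero by (G1). Since $k$ and $l-l'$ have disjoint supports, $k+l$ and $l-l'$ are linearly independent modulo $n$. By the union bound, this case has probability

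$$
\lessapprox\frac1{n^2}\sum_{Y^3<r(k)\le nY}\Big(\frac{nY}{r(k)}\Big)^2\lessapprox\frac1Y .
$$

For (G3), put $R_0=n/(AL^{1/8})$. With probability $1-O(L^{-1/8})$, no nonzero exceptional dual vector has $r(m)\le R_0$. The vectors in $n\mathbb Z^s$ contribute $O(n^{-2})$ to the sum in (G3). The other exceptional vectors with $R_0<r(m)\le nY$ have expected contribution

$$
\lesssim A/(nR_0)=A^2L^{1/8}/n^2.
$$

By Markov's inequality, the sum in (G3) is $O(A^2L^{1/4}/n^2)=O(L^{2s-13/4}/n^2)$ with probability $1-O(L^{-1/8})$.

It remains to show that $e_{\rm sh}^2\gtrsim L^{2s-3}/n^2$ with probability tending to one. For $s=2$ this is (12). For $s\ge3$, put $R=nL^{3/2-s}$, and let $\mathcal N$ be the set of vectors $m$ with positive integer components such that

$$
m_1,\dots,m_{s-1}\in\big[n^{1/(2(s-1))},\,n^{3/(4(s-1))}\big],\qquad\gcd(m_1,m_2)=1,\qquad r(m)\le R .
$$

The reciprocals of the integers in this interval have a sum $H\asymp L$. The multiples of $d$ contribute at most $(H+O(1))/d$ to it. Since $\sum_{d\ge2}d^{-2}<1$, the sum of $1/(m_1m_2)$ over coprime $m_1,m_2$ in the interval is $\gtrsim L^2$. Counting the choices of $m_s$ now gives

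$$
|\mathcal N|\gtrsim RL^{s-1}=nL^{1/2}.
$$

Distinct vectors in $\mathcal N$ are positive and primitive, and therefore not proportional. All their components are below $\sqrt n$. Hence some $2\times2$ minor is nonzero and has modulus below $n$. The events $m\in\Lambda$, for $m\in\mathcal N$, are thus pairwise independent.

By Chebyshev's inequality, $\mathcal N$ meets $\Lambda$ with probability $1-O(L^{-1/2})$. In that case $e_{\rm sh}^2\gtrsim R^{-2}=L^{2s-3}/n^2$. We let $\mathcal Z_n$ be the intersection of the favourable events. ∎

## 4 Examples

### 4.1 Coordinate Weights from PDE Uncertainty Quantification

Consider product-and-order dependent weights $\gamma_u=(|u|!)^p\prod_{j\in u}\tilde\gamma_j$ with $p>0$.

**Corollary 1.** *Suppose that $\sum_{j\ge1}\tilde\gamma_j^{\,q}<\infty$ for some $q\in(0,1]$ with $pq<1$. Then there is $c>0$, independent of $s$, $n$ and $z$, such that*

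$$
c\,e_{\rm sh}^2\le\inf_\Delta e^*(T)^2\le\int_{[0,1]^s}e^*(T)^2\,\mathrm d\Delta\le e_{\rm sh}^2 .
$$

*Proof.* Only the first inequality needs an argument. Choose $\theta\in(0,1)$ with $\theta^p=2/3$, and put $D=(1-\theta)^{-p}$. The inequality $\binom{a+b}a\le\theta^{-a}(1-\theta)^{-b}$ gives $\delta\le\sum_vD^{|v|}\gamma_v$. By (4), the same sum bounds $e_{\rm sh}^2$. It is bounded in $s$, because

$$
\Big(\sum_vD^{|v|}\gamma_v\Big)^q\le\sum_{b\ge0}(b!)^{pq-1}\Big(\sum_{j\ge1}(D\tilde\gamma_j)^q\Big)^b<\infty .
$$

Apply Theorem 1. ∎

The elliptic problem in [9, Section 4.2] has $1<p<2$ and $\tilde\gamma_j$ proportional to $j^{-2p}$. Every $q$ strictly between $1/(2p)$ and $1/p$ is therefore admissible. In mean square over the shift, the two worst-case errors compared there differ by a bounded factor, whatever the truncation dimension, the number of points and the generating vector.

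### 4.2 Worst-Case Errors for Fibonacci Lattices

Let $n=F_j$ and $z=(1,F_{j-1})$, where $F_j$ is the $j$-th Fibonacci number. Then $\min_{m\in\Lambda\setminus\{0\}}r(m)\asymp n$ [12, Chapter 5], so Proposition 1(b) applies. The known asymptotic formula (see [2, 7])

$$
\sum_{t=1}^{n-1}\frac1{\sin^2(\pi t/n)\,\sin^2(\pi tF_{j-1}/n)}\sim\frac{4}{15\sqrt5}\,j\,n^2
$$

and (4) give $e_{\rm sh}^2\sim\gamma_{\{1,2\}}\,j/(15\sqrt5\,n^2)$. By Theorem 2, uniformly in the shift,

$$
\frac{n\,e^*(T)}{\sqrt{\log n}}\to\Bigg(\frac{\gamma_{\{1,2\}}}{30\sqrt5\,\log\frac{1+\sqrt5}2}\Bigg)^{1/2}\approx0.1760\,\sqrt{\gamma_{\{1,2\}}}.
$$

The same constant occurs in the $L^2$ discrepancy of symmetrized Fibonacci sets [1, 2]. Here it is reached without moving or adding a node.

## 5 Concluding Remarks

In the first-order Sobolev space, optimal weights asymptotically remove half of the shift-averaged squared error of a typical lattice. This fraction does not depend on the dimension, the coordinate weights or the shift. For arbitrary lattices and any number of points, the gain is bounded independently of the dimension under the summability conditions above.

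Theorem 2 is a statement for fixed $s$, and our estimates of its remainder decay only like a power of $1/\log n$. At practical sample sizes the ratio may therefore still differ noticeably from $1/\sqrt2$. We have not shown that component-by-component constructions produce generic sequences. We also leave open whether $e^*(T)\le Ce_{\rm sh}$ holds for every lattice and every shift with $C$ independent of the dimension, which would be the counterpart of Theorem 1.
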